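# The Cost of a Barrier with Arbitrary Starting Point

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider convex constraints with $L$-Lipschitz gradients, in unrestricted dimension, that hold with margin $\rho$ at some point within distance $R$ of the start. Each constraint is relaxed by its initial violation plus $B$. Values and gradients are available inside the relaxed region, and trial points outside it are only reported as rejected. With $\kappa=LR^2/\rho$, the optimal worst-case number of trials needed to reach a strictly feasible point has the order $\sqrt{\kappa+\kappa\rho(\rho+B)^{-1}\log\kappa}$. For $B\le\rho$ this is $\sqrt{\kappa\log\kappa}$, against $\sqrt\kappa$ without a barrier. If the barrier is moved to every accepted trial point, so that each violated constraint has to improve, the order is $\kappa$. The lower bounds also hold for randomized methods.

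## 1. Introduction

Gaul and Hartung [3] dispense with an interior starting point by shifting each constraint by its violation and by a barrier parameter. The parameters are summable, so all sequential functionals are infinite outside one relaxed region. The sequential solutions become strictly feasible after finitely many steps, but the work is not estimated. The authors recommend updating the shifts at each step so that every violation decreases.

For smooth convex functions that may be evaluated anywhere, the optimal number of evaluations has the order $\sqrt\kappa$, cf. [7], [8] for lower bounds and [13], [2, Theorem 2.1] for optimal methods with functional constraints. Methods that remain feasible from a feasible start are given for instance in [1], [10], [11]. The 'price of safety' in [10] is a comparison of upper bounds. We know of no published lower bound showing that a barrier rules out the order $\sqrt\kappa$ when exact gradients are available.

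Such a bound is proved here, together with a method attaining it. It applies to every choice of barrier function, penalty parameters and first-order inner solver. We also show that the recommended updating, if carried out at every accepted trial point, prevents acceleration altogether.

Our first example uses quadratic chains [8], their truncation against randomized methods [12], and a smoothed maximum of affine functions [5]. The new point is that the barrier forces about $\log\kappa$ chains to be traversed one after another. Our methods modify the level methods of [6], [2]. Square roots of logarithms also occur in path lengths of gradient descent [4] and in the upper bound for the ball-proximal method in [9, Theorem 3.4]. Those results concern particular iterations.

## 2. The bounds

We write the constraints $g_i\ge0$ of [3] as $h_i:=-g_i\le0$ and take the starting point as the origin. Let $h_1,\dots,h_m:\mathbf R^n\to\mathbf R$ be convex with $L$-Lipschitz gradients in the Euclidean norm, and let there be an $x^*$ with

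$$|x^*|\le R,\qquad h_i(x^*)\le-\rho<0,\quad i=1,\dots,m. \tag{1}$$

Such a system is called a *problem*. No bound is imposed on $n$, $m$ or the initial violations $v_i:=[h_i(0)]_+$. For $B\ge0$ put

$$X^0:=\{x\mid h_i(x)<0\ \text{for all } i\},\qquad X_0:=\{x\mid h_i(x)\le v_i+B\ \text{for all } i\},$$

$$\kappa:=\frac{LR^2}{\rho},\qquad T:=\Big(\kappa+\frac{LR^2}{\rho+B}\ln\kappa\Big)^{1/2}.$$

A *method* knows $n,m,L,R,\rho,B$ and all values and gradients at $y_0:=0$. It chooses trial points $y_1,y_2,\dots$ from the earlier answers, possibly at random. At an *accepted* point it receives all $h_i$ and $\nabla h_i$. At any other point it learns only that the point is rejected. It *finishes in $N$ steps* if $y_k\in X^0$ for some $k\le N$. We consider two acceptance rules.

**(A)** A point is accepted if it lies in $X_0$.

**(S)** Let $y^-$ be the last accepted point. A point $y$ is accepted if $h_i(y)<h_i(y^-)$ whenever $h_i(y^-)>0$, and $h_i(y)<b_i$ for the other $i$. The method may choose the $b_i>0$ anew at each step.

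If the barrier parameters of each constraint sum to at most $B$, all regions $X_\mu$ of [3] lie in $X_0$, cf. [3, (12)]. So (A) covers every implementation of [3] that obtains values and gradients only where its functional is finite. Rule (S) is the recommendation of [3, Section 3], applied at every accepted point.

**Theorem:** *Let $\kappa\ge320$ and $B\ge0$.*

*(i) Under rule (A),*

- *a) for every method there is a problem with $m=2$ on which it finishes in $T/120$ steps with probability less than $1/2$,*
- *b) there is a deterministic method that finishes in $42\,T$ steps on every problem, with $h_i(y_k)<v_i+B$ for all $i$ and $k\ge1$.*

*(ii) Under rule (S),*

- *a) for every method there is a problem with $n,m\le\kappa/160$ on which it finishes in $\kappa/12800$ steps with probability less than $1/2$,*
- *b) there is a deterministic method that finishes in $\kappa+1$ steps on every problem without any rejection.*

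**Proof:** Scaling the variables, or the functions together with $\rho$ and $B$, changes neither $\kappa$ nor $T$. Except in (ii) a) we take $L=R=1$, so that $\rho=1/\kappa$. For each lower bound we give a random problem on which every deterministic method fails with probability greater than $1/2$. Averaging then gives the assertion for randomized methods.

**(i) a).** Let $(J,\gamma)$ be either of the pairs

$$(\lfloor\log_{16}\kappa\rfloor,\ \rho+B),\qquad(1,\ \rho), \tag{2}$$

and put

$$D:=\frac1{\sqrt{2J}},\qquad p:=\Big\lceil\frac{D}{32\sqrt\gamma}\Big\rceil,\qquad\varepsilon:=\frac{D}{32p^{3/2}},\qquad R_0:=1+2\sqrt{\rho+B}.$$

For orthonormal vectors $e_1,\dots,e_{Jp}$ let $\xi_\alpha:=\langle e_\alpha,x\rangle$. We divide these coordinates into $J$ blocks by

$$t_j:=\xi_{(j-1)p+1},\qquad w_{j,1}:=t_j/\sqrt p,\qquad w_{j,l}:=\xi_{(j-1)p+l}\quad(2\le l\le p).$$

On $\mathbf R^J$ define

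$$\psi(t):=\max_{1\le j\le J}4^{-j}D\,[D-t_j]_+,\qquad\Psi(t):=\min_s\Big\{\psi(s)+\tfrac12|s-t|^2\Big\}.$$

The Moreau envelope $\Psi$ is convex and has the 1-Lipschitz gradient $t-s$, where $s$ is the minimizer. Since $\psi$ is $D/4$-Lipschitz, $|s-t|\le D/4$. The constraints are

$$\begin{aligned}h_1(x)&:=\frac1{16}\sum_{j=1}^J\sum_{l=1}^{p-1}[w_{j,l}-w_{j,l+1}-2\varepsilon]_+^2+\frac14[\,|x|-1]_+^2-\rho,\\ h_2(x)&:=\Psi(t_1,\dots,t_J)-\rho .\end{aligned} \tag{3}$$

The linear map from $x$ to the differences $w_{j,l}-w_{j,l+1}$ has norm at most 2. Hence both nonconstant parts of $h_1$ are convex with $\frac12$-Lipschitz gradients. The point $x^*$ in the span of the $e_\alpha$ with all $w_{j,l}=D/\sqrt p$ satisfies $|x^*|^2\le2JD^2=1$ and $h_1(x^*)=h_2(x^*)=-\rho$. So (1) holds. As $h_1(0)=-\rho$, accepted points satisfy $h_1\le B$ and hence $|x|\le R_0$.

For $0\le k<Jp$ call a point *$k$-blind* if its norm exceeds $R_0$ or if $|\xi_\alpha|\le\varepsilon$ for all $\alpha>k$.

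*Claim.* A $k$-blind point $y$ is not in $X^0$, and the answer at $y$ can be computed from $y,e_1,\dots,e_{k+1}$.

This is clear if $|y|>R_0$. Otherwise, each term of the double sum in (3) whose two coordinates have indices greater than $k$ vanishes together with its gradient. So $h_1(y)$ and $\nabla h_1(y)$ can be computed.

Let block $j$ contain the index $k+1$, and suppose $h_1(y)+\rho\le\gamma$. We have $w_{j,p}\le\varepsilon$ and $p(p-1)\le2(p-1)^2$. Summing the differences in block $j$ and using the Cauchy–Schwarz inequality gives

$$t_j\le2p^{3/2}\varepsilon+4\sqrt{p(p-1)\gamma}\le\frac D{16}+\frac{\sqrt2D}{8}\le\frac D4 .$$

Moreover $|t_l|\le\varepsilon$ for $l>j$. The minimizer $s$ therefore has $s_j\le D/2$ and $s_l\ge-D/2$ for $l>j$. At $s$ the $j$-th term of $\psi$ is at least $\frac12 4^{-j}D^2$, and each later term is at most $\frac38 4^{-j}D^2$. Deleting the later terms does not change $\psi$ near $s$, so by convexity it changes neither $\Psi(t)$ nor $\nabla\Psi(t)$. Thus $h_2(y)$ and $\nabla h_2(y)$ can be computed from the vectors belonging to $t_1,\dots,t_j$, whose indices are at most $k+1$. Further,

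$$\Psi(t)\ge\tfrac12 4^{-J}D^2=\frac{4^{-J}}{4J}\ge16^{-J}\ge\rho ,$$

so $h_2(y)\ge0$ and $y\notin X^0$.

If instead $h_1(y)+\rho>\gamma$, then $h_1(y)>0$ and again $y\notin X^0$. For the first pair in (2) such a point is rejected. For the second pair $h_2$ involves $e_1$ only. This proves the claim.

Now let $\mathbf R^n=(\mathbf R^d)^{Jp}$ with $d>2JpR_0^2/\varepsilon^2$. Choose the $e_\alpha$ independently, with $e_\alpha$ uniform among the $d$ coordinate vectors of the $\alpha$-th factor. Consider the auxiliary run in which the answer to trial $k$ is always computed by the formulas of the claim, the method being extended arbitrarily to inconsistent answers.

The $k$-th point of this run depends only on $e_1,\dots,e_k$. A vector of norm at most $R_0$ has at most $R_0^2/\varepsilon^2$ entries of modulus greater than $\varepsilon$. So the $k$-th point fails to be $k$-blind with probability at most $R_0^2/(\varepsilon^2d)$. With probability greater than $1/2$ no such failure occurs for $k<Jp$. Then the true run agrees with the auxiliary one by induction, and it needs at least

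$$Jp\ge\tfrac1{46}\sqrt{J/\gamma} \tag{4}$$

steps. Since $\ln\kappa\le5\lfloor\log_{16}\kappa\rfloor$, one of the pairs (2) has $J/\gamma\ge T^2/6$. For this pair $Jp>T/120$, which gives (i) a).

**(i) b).** Put $H_i:=h_i+\rho$ and $\gamma:=\rho+B$. Let $z_k$ be the point of least norm in

$$P_k:=\{x\mid H_i(y_l)+\langle\nabla H_i(y_l),x-y_l\rangle\le0\ \text{ for all } i \text{ and } l\le k\}. \tag{5}$$

These polyhedra decrease and contain $x^*$. Thus $|z_k|\le1$ and

$$|w-z_k|^2\le|w|^2-|z_k|^2\quad\text{for }w\in P_k. \tag{6}$$

Linearizing at $y_k$ gives, for every $a\in\mathbf R^n$ and $\theta\in[0,1]$,

$$H_i(x)\le(1-\theta)H_i(a)+\tfrac12|x-y_k|^2,\qquad x=(1-\theta)a+\theta z_k. \tag{7}$$

For weights $\lambda_k\in[0,1]$ let $a_0:=0$, $\tau_0:=1$ and

$$a_{k+1}:=(1-\lambda_k)a_k+\lambda_kz_k,\qquad\tau_{k+1}:=(1-\lambda_k)\tau_k. \tag{8}$$

Let also $S_0:=0$ and $S_{k+1}:=(1-\lambda_k)S_k+\lambda_k|z_k|^2\le1$. By (6) and induction, $|w-a_k|^2\le|w|^2-S_k$ on $P_{k-1}$, where $P_{-1}:=\mathbf R^n$ and $z_{-1}:=0$. Taking $w=z_{k-1}$ and $w=z_k$, and using $|z_{k-1}|\le|z_k|$, we get

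$$\sum_k\lambda_k\max\{|z_{k-1}-a_k|^2,\ |z_k-a_k|^2\}\le\sum_k(S_{k+1}-S_k)\le1. \tag{9}$$

The method takes $\lambda_0:=\rho/4$. For $k\ge1$, as long as $\tau_k>\rho^2$, it sets

$$\begin{gathered}r_k^2:=\tfrac14\min\{(1-\tau_k)\gamma,\ \sqrt{\tau_k}\},\qquad\frac1{\theta_k}:=\frac1{Tr_k^2}+\frac{|z_{k-1}-a_k|}{r_k}+\frac2{1-\tau_k},\\ y_k:=(1-\theta_k)a_k+\theta_kz_{k-1}.\end{gathered} \tag{10}$$

If $|z_k-z_{k-1}|^2\le1/T$, the step is *serious* and $\lambda_k:=\theta_k$. Otherwise it is a *null step* and $\lambda_k:=0$. As soon as $\tau_k\le\rho^2$, the last trial is $y_k:=a_k/(1-\tau_k)$.

By (10) we have $\theta_k\le1/2$ and $|y_k-a_k|\le r_k$. In a serious step we also have $|a_{k+1}-y_k|^2\le\theta_k^2/T\le\theta_kr_k^2$. We show by induction that

$$H_i(a_k)\le\tau_kH_i(0)+\min\{(1-\tau_k)\gamma/8,\ \sqrt{\tau_k}/2\}. \tag{11}$$

For $k=1$ this follows from (7), the error term being at most $\lambda_0^2/2=(1-\tau_1)\rho/8$. A null step changes nothing. In a serious step (7) gives

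$$H_i(a_{k+1})\le(1-\theta_k)H_i(a_k)+\theta_kr_k^2/2.$$

The new error is at most $(1-\tau_k)\gamma/8\le(1-\tau_{k+1})\gamma/8$. It is also at most $(1-\frac34\theta_k)\sqrt{\tau_k}/2\le\sqrt{\tau_{k+1}}/2$. This proves (11).

Both $|y_k-a_k|^2$ and $|a_k-y_{k-1}|^2$ are at most $(1-\tau_k)\gamma/4$; for $k=1$ use $|a_1|\le\lambda_0$. Hence $|y_k-y_{k-1}|^2\le(1-\tau_k)\gamma$. By (7) at $y_{k-1}$ and by (11),

$$H_i(y_k)\le\tau_k(v_i+\rho)+\tfrac58(1-\tau_k)(\rho+B)<v_i+\rho+B .$$

So the points (10) satisfy the asserted inequalities and are accepted.

The last trial $y$ is a convex combination of $z_0,\dots,z_{k-1}$. Therefore $y\in P_0$ and $|y|\le1$. Since $y-a_k=\tau_ky$, convexity and (11) yield

$$H_i(y)\le H_i(a_k)+\tau_k\langle\nabla H_i(y),y\rangle\le H_i(a_k)+\tau_k(1-H_i(0))\le\frac\rho2+\rho^2<\rho .$$

Thus $y\in X^0$.

It remains to count the steps (10). By (6), $\sum|z_k-z_{k-1}|^2\le1$, so there are at most $T$ null steps. Put $\omega_k:=1/\tau_k-1$. In a serious step

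$$\frac{\omega_{k+1}}{\omega_k}\ge1+\frac{\theta_k}{1-\tau_k},\qquad\frac{\theta_k}{1-\tau_k}\le\frac12,\qquad\frac1{\sqrt{\tau_{k+1}}}-\frac1{\sqrt{\tau_k}}\ge\frac{\theta_k}{2\sqrt{\tau_k}} .$$

We have $\omega_1\ge\rho/4$ and always $\tau_{k+1}\ge\rho^2/2$. Since $\ln(1+u)\ge\frac45u$ on $[0,\frac12]$, summing over the serious steps gives

$$\sum\frac{\theta_k}{1-\tau_k}\le\frac54\ln(8\kappa^3)\le5\ln\kappa,\qquad\sum\frac{\theta_k}{\sqrt{\tau_k}}\le3\kappa .$$

Hence $\sum\theta_k/r_k^2\le20\gamma^{-1}\ln\kappa+12\kappa\le20T^2$. By (10) and the inequality of the arithmetic and geometric means,

$$1\le\frac{3\theta_k}{2Tr_k^2}+\frac T2\,\theta_k|z_{k-1}-a_k|^2+\frac{2\theta_k}{1-\tau_k}.$$

Summing and using (9), there are at most $30T+T/2+10\ln\kappa$ serious steps. As $\ln\kappa\le T$, the total number of trials is at most $42\,T$.

**(ii) a).** Here we take $L=R^2=2$, so that $\rho=4/\kappa$. Put $K:=\lfloor\kappa/320\rfloor$ and $\eta:=1/(8K)\ge10\rho$. Let $\varphi(t)$ equal $0$ for $t\le0$, $t^2/(2\eta)$ for $0\le t\le\eta$, and $t-\eta/2$ for $t\ge\eta$.

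The variables are $x=(t,\xi_1,\dots,\xi_K)$, and $u_j:=\sqrt K\,\xi_j$. For a uniformly random $\sigma\in\{\pm1\}^K$ take the $2K$ constraints

$$h_{j,s}(x):=\eta\Big((1+s\sigma_j)\varphi(t-j\eta)-su_j+\frac25-\frac32t\Big),\qquad j=1,\dots,K,\quad s=\pm1 .$$

They are convex with 2-Lipschitz gradients. The point with $t=1$ and $u_j=\sigma_j\varphi(1-j\eta)$ has squared norm at most 2, and there all $h_{j,s}\le-\eta/10\le-\rho$. So (1) holds. Values and gradients at a point involve only the $\sigma_j$ with $j\eta<t$. Further,

$$h_{j,s}(0)=\tfrac25\eta,\qquad h_{j,1}+h_{j,-1}=\eta\big(2\varphi(t-j\eta)+\tfrac45-3t\big). \tag{12}$$

Points of $X^0$ are always accepted and have $t>1/8$ by (12). It thus suffices to follow the run up to the first accepted point with $t>1/8$. At all earlier accepted points every constraint is violated. Indeed, by induction rule (S) keeps all values at most $\frac25\eta$, and then (12) makes each at least $(\frac25-\frac38)\eta>0$. So all constraints decrease at each accepted trial of this part of the run. By (12) with $j=K$, the coordinate $t$ increases.

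Consider an accepted trial $y$ with predecessor $y^-$. Let $q$ indices $j$ satisfy $t^-\le j\eta<t$. Then $t-t^-\ge(q-1)\eta$, and the $l$-th of these indices has $j\eta-t^-\le l\eta$. If $\sigma_j(u_j-u_j^-)\le0$ for this index, then

$$0>\frac{h_{j,\sigma_j}(y)-h_{j,\sigma_j}(y^-)}{\eta}\ge2(t-j\eta)-\eta-\frac32(t-t^-)\ge\Big(\frac{q-3}2-2l\Big)\eta .$$

For $l\le(q-3)/4$ this is impossible, and then $\sigma_j$ is the sign of $u_j-u_j^-$. So acceptance alone determines all but at most $\frac34q+\frac32$ of the $q$ new signs.

Suppose the method finishes in $N$ steps. For each trial of the part of the run considered, record one bit for acceptance and, if it is accepted, the undetermined new signs. This record allows the run to be replayed and $\sigma$ to be recovered. The replay also shows where the record ends, so the records form a prefix-free code. The numbers $q$ sum to $K$, so a record has at most $\frac34K+\frac52N$ bits. The probability of finishing in $N$ steps is therefore at most

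$$2^{\,5N/2-K/4}.$$

For $1\le N\le K/20$ this is less than $1/2$, and for $N=0$ the method cannot finish. Since $K\ge\kappa/640$, (ii) a) follows.

**(ii) b).** Again let $L=R=1$. Use (5) and (8) with $y_k:=a_k$ and $\lambda_k:=\min\{1,\rho/|z_k-y_k|^2\}$, where $\lambda_k:=1$ if $z_k=y_k$. By (7),

$$h_i(y_{k+1})\le(1-\lambda_k)h_i(y_k)-\lambda_k\rho/2 .$$

So every trial is accepted, and $\lambda_k=1$ implies $y_{k+1}\in X^0$. Each step with $\lambda_k<1$ contributes at least $\rho$ to the sum (9), so there are at most $\kappa$ such steps. ■

For deterministic methods the logarithm persists with a feasible start and much more informative answers.

**Corollary:** *Let $\delta>0$ and $\kappa:=LR^2/\delta\ge320$. Consider minimizing $f$ subject to $h\le0$ in unrestricted dimension, where $f,h$ are convex with $L$-Lipschitz gradients, $f\ge0$, $h(0)=-\delta$, and $f(x^*)=0$, $h(x^*)=-\delta$ for some $|x^*|\le R$. Suppose every trial returns $f$, $h$ and $\nabla h$, while $\nabla f$ is returned at feasible points only. Then the optimal deterministic worst-case number of trials for finding a feasible point with $f<\delta$ has the order $\sqrt{\kappa\log\kappa}$.*

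**Proof:** The upper bound is (i) b) with $B=0$ and $\rho=\delta$, applied to $h$ and $f-\delta$.

For the lower bound use (3) with the first pair in (2), $B=0$, $\rho=\delta$, $h:=h_1$ and $f:=\Psi$, in dimension $2Jp$. After $y_k$ is chosen, take $e_{k+1}$ orthogonal to $y_0,\dots,y_k$ and $e_1,\dots,e_k$. Then $\xi_\alpha(y_k)=0$ for $\alpha>k$, so $f$, $h$ and $\nabla h$ at $y_k$ do not depend on the later vectors. If $y_k$ is feasible, the proof of the claim shows the same for $\nabla f$ and gives $f(y_k)\ge\delta$. This holds for all $k<Jp$, and (4) applies. ■

**Remark:** If $\nabla f$ is returned everywhere, $O(\sqrt\kappa)$ trials suffice by [2, Theorem 2.1], applied to $f$ and the constraint $h+\delta\le0$. The loss in the Corollary is thus caused solely by withholding the gradient of the objective at infeasible points.

**Method** for (i) b), scaled to $L=R=1$

*Step 0:* Evaluate at the starting point, determine $z_0$ from (5), and put $a_1=\rho z_0/4$, $\tau_1=1-\rho/4$.

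*Step $k$:* If $\tau_k\le\rho^2$, return $a_k/(1-\tau_k)$. Otherwise evaluate at the point (10) and determine $z_k$. Update by (8), with $\lambda_k=\theta_k$ if $|z_k-z_{k-1}|^2\le1/T$ and $\lambda_k=0$ if not.

## 3. Conclusion

For smooth convex problems satisfying (1), in unrestricted dimension, confining information to the relaxed region of [3] multiplies the optimal number of evaluations by a factor of order

$$\Big(1+\frac{\rho\ln\kappa}{\rho+B}\Big)^{1/2}.$$

The order $\sqrt\kappa$ can therefore be kept exactly when $B$ is at least of the order $\rho\log\kappa$. The optimal order is attained without moving the barrier, whatever the initial violations and the number of constraints. The method attaining it needs $L$, $R$ and $\rho$, and it solves one quadratic program per step, whose cost has not been counted.

Moving the barrier to every accepted point raises the order to $\kappa$. This bound uses a number of constraints proportional to $\kappa$, and it assumes that rejected trials return no values. For implementations that accept many trial points between two updates, only the bound (i) a) is asserted.
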